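\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ab}{\bar{\alpha}}

\title{A Short Stability Proof for Model-Based Event-Triggered Control over Lossy Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theorem of Garcia and Antsaklis on model-based event-triggered control without acknowledgements is given a short proof. The plant is linear, the gain stabilizes both the plant and its model, successive dropouts are bounded in number, and the exponential threshold decays more slowly than the closed-loop plant. We obtain asymptotic stability, absence of Zeno behavior, and the original explicit lower bound on each inter-event time. The eigenvector analysis and the upper bounds on inter-event times in the original proof are not needed. The lower bound is uniform in time when the threshold decays no faster than the model. An example shows that, under the original hypotheses alone, a uniform bound need not exist.
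\end{abstract}

\section{Introduction}

An event-triggered sensor saves bandwidth by transmitting only when an error reaches a threshold \cite{Astrom,Tabuada}. In the model-based version, this error compares the plant with a nominal model that runs between transmissions \cite{GA13}. Exponentially decaying thresholds were used in \cite{Seyboth,Guinaldo} to obtain asymptotic convergence while excluding Zeno behavior.

Packet dropouts complicate the analysis, because the sensor no longer knows what the controller knows. References \cite{Guinaldo,Lehmann} restore this knowledge through acknowledgement messages. Dolk and Heemels \cite{Dolk} removed the acknowledgements by storing past transmissions and assuming a Maximum Allowable Number of Successive Dropouts (MANSD). Garcia, Cao, and Casbeer \cite{GCC} treated consensus without acknowledgements. They summed the errors left by the lost packets and used a timer to limit the age of those errors.

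Garcia and Antsaklis \cite{GA} considered uncertain linear plants with neither acknowledgements nor a timer. Their main result \cite[Theorem~2]{GA} asserts asymptotic stability, absence of Zeno behavior, and an explicit lower bound on the inter-event times. Their proof, the only one we know of, uses the instability of the plant in place of the timer. It computes the eigenvectors of an augmented system, bounds the state from below by a growing exponential, and deduces upper bounds on the inter-event times in two cases.

The present paper removes all three steps. The error left by a lost packet evolves under the stable model, so it decays whether or not another packet arrives. Its age does not have to be limited, provided that we work with the slower of two decay rates, that of the threshold and that of the model. We keep two ingredients of \cite{GA}: the error decomposition, which is equation (14) there, and the variation-of-constants estimates, which we shorten. Working with the slower rate, excluding Zeno behavior on bounded intervals, and deriving Lyapunov stability from a short-time and a long-time estimate are devices that appear in \cite{ZGB} for delay systems without dropouts.

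One point in the statement needs care. The lower bound in \cite{GA} contains a quantity $\Delta$ that is treated as a constant, although its definition depends on time and on the trajectory. We prove the same formula for every inter-event time, with an explicit finite $\Delta$. It gives a positive minimum inter-event time whenever one $\Delta$ serves for all time, and we give two sufficient conditions for this. The unconditional existence of a positive minimum, announced in the abstract of \cite{GA}, is false, as we show by an example. See \cite{NGC} for the difference between this property and the absence of Zeno behavior.

Section~\ref{sec:problem} fixes the setting. The whole proof is in Sections~\ref{sec:loss} and~\ref{sec:main}. Section~\ref{sec:example} contains the example, and Section~\ref{sec:end} gives conclusions.

\section{Problem Statement}\label{sec:problem}

Let $(A,B)$ be the plant matrices, $(\hat A,\hat B)$ their nominal values, and $K$ the gain. Write $H=\hat A+\hat BK$. The plant state $x$, the sensor model $x_s$, and the controller model $x_c$ lie in $\mathbb{R}^n$ and satisfy
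\begin{align}
 \dot x=Ax+BKx_c,\qquad \dot x_s=Hx_s,\qquad \dot x_c=Hx_c \label{eq:sys}
\end{align}
between events. At the event time $t_i$, the sensor sets $x_s(t_i)=x(t_i)$ and sends this value as packet $i$. If the packet is delivered, then $x_c(t_i)=x(t_i)$. If it is lost, $x_c$ is unchanged. We take $t_0=0$, with packet $0$ delivered, and all signals right-continuous. The MANSD is $M-1$ if at most $M-1$ consecutive packets are lost.

The errors at the two nodes are $e_s=x_s-x$ and $e_c=x_c-x$. For $\alpha,\beta>0$, events are generated by
\begin{align}
 t_{i+1}=\inf\{t>t_i:\ \|e_s(t)\|>\beta\e^{-\alpha t}\}, \label{eq:trigger}
\end{align}
where $t_{i+1}=\infty$ means that no further event occurs. By continuity, $t_{i+1}>t_i$ and
\begin{align}
 \|e_s(t)\|\le\beta\e^{-\alpha t},\qquad \|e_s(t_k^-)\|=\beta\e^{-\alpha t_k} \label{eq:es}
\end{align}
for each event $k\ge1$. The solution is defined on $[0,T_\infty)$, where $T_\infty=\sup_i t_i$. Zeno behavior means that $T_\infty<\infty$.

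Throughout, $K$ stabilizes the plant and the model. Thus there are $c,\hat c,\ab,\kappa>0$ such that, for $t\ge0$,
\begin{align}
 \|\e^{(A+BK)t}\|\le c\e^{-\ab t},\qquad \|\e^{Ht}\|\le\hat c\e^{-\kappa t}. \label{eq:stable}
\end{align}
Both assumptions come from \cite{GA}. The first is stated before Theorem~2 there. The second is used in the proof of Theorem~1 there to define $\kappa$, which enters $\Delta$. Reference \cite{GA} also takes $A$ unstable with distinct eigenvalues, which we do not require.

\section{Packet Dropouts Analysis}\label{sec:loss}

For $t\in[t_i,t_{i+1})$, let $i^*\le i$ be the index of the last delivered packet, and define
\begin{align}
 D(t)=1+\sum_{k=i^*+1}^{i}\e^{\alpha(t-t_k)}\|\e^{H(t-t_k)}\|. \label{eq:D}
\end{align}
Also let
\[
 \mu=\min\{\alpha,\kappa\},\qquad \Delta_0=1+(M-1)\hat c .
\]

\begin{theorem}\label{th:error}
Suppose that \eqref{eq:stable} holds and that the MANSD is $M-1$. Then every solution of \eqref{eq:sys}--\eqref{eq:trigger} satisfies
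\begin{align}
 \|e_c(t)\|\le D(t)\,\beta\e^{-\alpha t}\le\Delta_0\,\beta\e^{-\mu t} \label{eq:ec}
\end{align}
for $0\le t<T_\infty$.
\end{theorem}

\textit{Proof.} The difference $d=x_c-x_s$ obeys $\dot d=Hd$ between events. It is reset to zero by a delivery, and it jumps by $e_s(t_k^-)$ when packet $k$ is lost. Since $e_c=e_s+d$,
\[
 e_c(t)=e_s(t)+\sum_{k=i^*+1}^{i}\e^{H(t-t_k)}e_s(t_k^-).
\]
The first inequality now follows from \eqref{eq:es}. The sum in \eqref{eq:D} has at most $M-1$ terms, each at most $\hat c\,\e^{(\alpha-\mu)(t-t_k)}$. Hence $D(t)\le\Delta_0\e^{(\alpha-\mu)t}$, which is the second inequality. \hfill$\square$

\section{Stability and Inter-event Times}\label{sec:main}

We call a number $\Delta$ \emph{admissible} on $[0,T)$ if $\|e_c(t)\|\le\Delta\beta\e^{-\alpha t}$ on that interval. By Theorem~\ref{th:error}, every upper bound for $D$ on $[0,T)$ is admissible. In particular, for finite $T\le T_\infty$ one can always take
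\begin{align}
 \Delta=\Delta_0\,\e^{(\alpha-\mu)T}. \label{eq:adm}
\end{align}
Following \cite{GA}, put $x_0=\|x(0)\|$, $\tilde A=A-\hat A$, $\tilde B=B-\hat B$, $\hat a=\|H\|$, $\tilde a=\|\tilde A+\tilde BK\|$, and
\begin{align*}
 \bar F&=\tilde ac\Big(x_0-\frac{\beta\Delta\|BK\|}{\ab-\alpha}\Big),\\
 F&=\Big(1+\frac{\tilde ac}{\ab-\alpha}\Big)\beta\Delta\|BK\|,\\
 \mathbf F&=\frac{\bar F\e^{(\alpha-\ab)t_i}}{\hat a+\ab}+\frac{F}{\hat a+\alpha}.
\end{align*}

\begin{theorem}\label{th:main}
Suppose that \eqref{eq:stable} holds, that the MANSD is $M-1$, and that $\beta>0$ and $0<\alpha<\ab$. Then system \eqref{eq:sys}--\eqref{eq:trigger} has the following properties.

(a) If $t_{i+1}<\infty$, then for every $\Delta$ admissible on $[0,t_{i+1})$, such as \eqref{eq:adm} with $T=t_{i+1}$,
\begin{align}
 t_{i+1}-t_i>\underline\delta:=\frac1{\hat a+\ab}\ln\Big(1+\frac\beta{\mathbf F}\Big)>0. \label{eq:gap}
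\end{align}

(b) If one $\Delta$ is admissible on all of $[0,T_\infty)$, then the inter-event times have a common positive lower bound. This is the case, with $\Delta=\Delta_0$, whenever $\alpha\le\kappa$.

(c) There is no Zeno behavior, the origin is globally asymptotically stable for the initial time $t_0=0$, and
\begin{align}
 \|x(t)\|\le c\Big(x_0+\frac{\beta\Delta_0\|BK\|}{\ab-\mu}\Big)\e^{-\mu t},\qquad t\ge0. \label{eq:decay}
\end{align}
\end{theorem}

\textit{Proof.} Suppose that $\|e_c(s)\|\le\Delta\beta\e^{-\nu s}$ on $[0,t)$, where $0<\nu<\ab$. Variation of constants in $\dot x=(A+BK)x+BKe_c$ gives
\begin{align}
 \|x(t)\|\le cx_0\e^{-\ab t}+\frac{c\beta\Delta\|BK\|}{\ab-\nu}\big(\e^{-\nu t}-\e^{-\ab t}\big). \label{eq:x}
\end{align}

(a) Between events, $\dot e_s=He_s-w$, where $w=(\tilde A+\tilde BK)x+BKe_c$. By \eqref{eq:x} with $\nu=\alpha$,
\[
 \|w(t)\|\le\bar F\e^{-\ab t}+F\e^{-\alpha t},\qquad t<t_{i+1}.
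\]
Let $\tau=t_{i+1}-t_i$. The error $e_s$ starts at zero and ends on the threshold, so
\[
 \beta\e^{-\alpha t_{i+1}}\le\int_0^\tau\e^{\hat a(\tau-s)}\|w(t_i+s)\|\,ds .
\]
Insert the bound on $w$, integrate, and multiply by $\e^{\alpha t_i-\hat a\tau}$. With $p=\e^{-(\hat a+\alpha)\tau}$ and $q=\e^{-(\hat a+\ab)\tau}$, the result is
\[
 \beta p\le\frac{\bar F\e^{(\alpha-\ab)t_i}}{\hat a+\ab}(1-q)+\frac F{\hat a+\alpha}(1-p).
\]
Since $q<p<1$ and $F\ge0$, we get $\beta q<\mathbf F(1-q)$. Hence $\mathbf F>0$ and $1/q>1+\beta/\mathbf F$, which is \eqref{eq:gap}.

(b) For fixed $\Delta$, we have $\mathbf F\le(\tilde acx_0+F)/(\hat a+\alpha)$, and this bound does not depend on $i$. If $\alpha\le\kappa$, then $\mu=\alpha$, so $\Delta_0$ is admissible by \eqref{eq:ec}.

(c) If $T_\infty$ were finite, then (b) would apply with \eqref{eq:adm} and $T=T_\infty$. Infinitely many inter-event times would have a common positive lower bound and a finite sum, which is impossible. Thus $T_\infty=\infty$. Now \eqref{eq:decay} follows from \eqref{eq:ec} and \eqref{eq:x} with $\nu=\mu$ and $\Delta=\Delta_0$.

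For Lyapunov stability, fix $\varepsilon>0$. By \eqref{eq:decay}, there is a $T$ such that $\|x(t)\|\le\varepsilon$ whenever $t\ge T$ and $x_0\le1$. Until $t_1$, the solution is a linear function of $x(0)$. So, for all sufficiently small $x_0$, we have $t_1>T$ and $\|x(t)\|\le\varepsilon$ on $[0,T]$ as well. \hfill$\square$

\medskip
The proof is complete. The rest of the paper compares the statement with that of \cite{GA} and examines the condition in (b).

\begin{remark}
The quantity defined in \cite[eq.~(10)]{GA} is
\[
 \Delta_{\rm GA}(t)=1+\sum_{k=1}^{M-1}\e^{\alpha\tilde\delta_k}\|\e^{H(t-t_{i^*+k})}\|,
\]
where
\[
 \tilde\delta_k=\sum_{j=k}^{M-1}\bar\delta_j,\qquad
 \bar\delta_j=\frac1{\gamma+\mu}\ln\frac{\zeta_j+\beta\e^{-\alpha t_{i^*+j}}}{\eta_j}.
\]
Here $\gamma,\eta_j,\zeta_j>0$ are chosen so that $\|x(t)\|\ge\eta_j\e^{\gamma s}$ and $\|x_s(t)\|\le\zeta_j\e^{-\kappa s}$ for $t=t_{i^*+j}+s$ in $[t_{i^*+j},t_{i^*+j+1})$. Whenever such numbers exist, $\|x\|\le\|x_s\|+\|e_s\|$ gives
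\[
 \eta_j\e^{\gamma s}\le\big(\zeta_j+\beta\e^{-\alpha t_{i^*+j}}\big)\e^{-\mu s},
\]
that is, $s\le\bar\delta_j$. It follows that $t-t_{i^*+k}\le\tilde\delta_k$ and $D(t)\le\Delta_{\rm GA}(t)$. Thus Theorem~\ref{th:error} contains the error bound of \cite{GA}. In the proof of \cite[Theorem~2]{GA}, $\Delta$ is taken outside an integral over $[0,t]$, so it must stand for an upper bound of $\Delta_{\rm GA}$ over the past. Every such bound is admissible, and \eqref{eq:gap} is then exactly \cite[eqs.~(23)--(25)]{GA}.
\end{remark}

The growth property on which \cite{GA} relies gives a second sufficient condition for (b). Let $\Pi$ be the spectral projection of
\[
 \Gamma=\begin{bmatrix}A&BK\\0&H\end{bmatrix}
\]
for the eigenvalues with positive real part. The property is
\begin{align}
 \Pi\begin{bmatrix}v\\v\end{bmatrix}\ne0\quad\text{for all } v\in\mathbb{R}^n\setminus\{0\}. \label{eq:growth}
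\end{align}

\begin{proposition}\label{pr:growth}
If \eqref{eq:growth} holds in addition to the hypotheses of Theorem~\ref{th:main}, then $D$ is bounded by a constant that depends neither on $x(0)$ nor on which packets are lost. Hence Theorem~\ref{th:main}(b) applies, even if $\alpha>\kappa$.
\end{proposition}

\textit{Proof.} See the Appendix. \hfill$\square$

\medskip
Appendix~A of \cite{GA} argues that updates avoid the kernel of $\Pi$ because an overdetermined linear system generally has no solution. However, \eqref{eq:growth} is a real restriction. The rank of $\Pi$ is the number of eigenvalues of $A$ with positive real part, so \eqref{eq:growth} fails as soon as $A$ has a stable eigenvalue.

\section{Example}\label{sec:example}

We show that the condition in Theorem~\ref{th:main}(b) cannot be dropped. Take $B=\hat B=I_2$ and
\[
 A=\begin{bmatrix}1&0\\0&-2\end{bmatrix},\quad
 \hat A=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad
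 K=\begin{bmatrix}-4&0\\0&-1\end{bmatrix}.
\]
Then $A+BK=-3I_2$ and $H=\operatorname{diag}(-3,-1)$, so $\ab=3$ and $\kappa=1$. Let $\alpha=2$, $\beta=1$, and $M=2$. The matrix $A$ is unstable with distinct eigenvalues, so all the hypotheses of \cite{GA} hold.

\begin{proposition}\label{pr:example}
For this system there are an initial state and a dropout sequence, with no two consecutive losses, for which $\inf_i(t_{i+1}-t_i)=0$.
\end{proposition}

\textit{Proof.} The first coordinate is modeled exactly and contributes no error, whatever its initial value. Let $\xi$ be the second coordinate of $x$. From a delivery at $t_{i^*}$ until the next delivery,
\begin{align}
 \xi(t_{i^*}+s)=\xi(t_{i^*})\big(2\e^{-2s}-\e^{-s}\big). \label{eq:xi}
\end{align}
Put $r=2|\xi(t_{i^*})|\e^{2t_{i^*}}$ and suppose that $r>0$. On each interval $[t_i,t_{i+1})$ in this period,
\[
 \|e_s(t)\|=|\e^{-(t-t_i)}\xi(t_i)-\xi(t)|=r\big(\e^{t-t_i}-1\big)\e^{-2t}.
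\]
Each such interval therefore has length $\ln(1+1/r)$. If the next delivered packet is $i^*+m$, then \eqref{eq:xi} shows that the next value of $r$ is $r|2-(1+1/r)^m|$. In particular,
\begin{align*}
 r&\mapsto r-1 &&\text{if } m=1,\ r>1,\\
 r&\mapsto f(r):=2+1/r-r &&\text{if } m=2,\ r\le1.
\end{align*}

We choose the initial value as one constructs a continued fraction with prescribed digits. The map $f$ is a decreasing homeomorphism from $(0,1]$ onto $[2,\infty)$. For each integer $k\ge3$, the function $g_k(y)=f^{-1}(k+y)$ maps $[0,1]$ continuously into $(0,1)$. The nonempty compact sets $g_3\circ\dots\circ g_k([0,1])$ are nested, so they have a common point $r_3$. Undoing the maps one at a time gives $r_3,r_4,\ldots\in(0,1)$ with
\[
 f(r_k)=k+r_{k+1},\qquad k\ge3.
\]

Let $\xi(0)=r_3/2$. For $k=3,4,\dots$ in turn, let the network lose one packet and deliver the next $k+1$. The first of these deliveries takes $r$ from $r_k$ to $k+r_{k+1}$, and the other $k$ bring it down to $r_{k+1}$. The inter-event time that follows the first of them is
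\[
 \ln\Big(1+\frac1{k+r_{k+1}}\Big)<\frac1k ,
\]
which tends to zero. \hfill$\square$

\medskip
By Theorem~\ref{th:main}, this trajectory converges to zero without Zeno behavior, and no constant $\Delta$ is admissible for it on $[0,\infty)$.

\section{Conclusions}\label{sec:end}

When the gain stabilizes both plant and model and the MANSD is $M-1$, the two model states differ by at most $M-1$ decaying terms. For $0<\alpha<\ab$, this fact and two applications of variation of constants give asymptotic stability, exclusion of Zeno behavior, and the inter-event bound of \cite{GA}. A positive minimum inter-event time needs a further condition. Choosing $\alpha\le\kappa$ is enough, and this can be checked from the nominal model alone.

\section*{Appendix}

\textit{Proof of Proposition~\ref{pr:growth}.} For $z=(x,x_c)$, use the norm $|z|=\|x\|+\|x_c\|$. Choose $\gamma>0$ smaller than every positive real part of an eigenvalue of $\Gamma$. There is a constant $C$ such that every function $z(t)=\e^{\Gamma t}(v,v)$ satisfies, for $t\ge s\ge0$,
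\begin{align*}
 |\Pi z(s)|&\le C\e^{-\gamma(t-s)}|\Pi z(t)|,\\
 |(I-\Pi)z(s)|&\le C\e^{\gamma s}|z(0)|,\\
 |z(0)|&\le C|\Pi z(0)|.
\end{align*}
The first two bounds follow from the location of the eigenvalues, and the third from \eqref{eq:growth}. Together they give $|z(s)|\le(1+C^3)|\Pi z(s)|$. Using the first bound again, we find $\eta>0$, independent of $v$, with
\begin{align}
 |z(t)|\ge\eta\,\e^{\gamma(t-s)}|z(s)|,\qquad t\ge s\ge0. \label{eq:expand}
\end{align}
Lost packets do not affect $(x,x_c)$, so \eqref{eq:expand} holds for the actual trajectory from any delivery until the next one.

Suppose that packet $k$ is lost, and let $i^*$ be the last packet delivered before it. Since $e_c(t_{i^*+1})=e_s(t_{i^*+1}^-)$, we have
\[
 0<\beta\e^{-\alpha t_k}\le\|e_c(t_{i^*+1})\|\le|z(t_{i^*+1})|\le|z(t_k)|/\eta .
\]
For $t\in[t_k,t_{k+1})$, it follows that
\begin{align*}
 |z(t)|&\le\|x_s(t)\|+\|x_c(t)\|+\|e_s(t)\|\\
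 &\le(\hat c+1/\eta)\,|z(t_k)|.
\end{align*}
Comparison with \eqref{eq:expand} gives
\[
 t_{k+1}-t_k\le\bar\delta:=\gamma^{-1}\ln\big(\hat c/\eta+1/\eta^2\big).
\]
Every difference $t-t_k$ in \eqref{eq:D} is therefore at most $(M-1)\bar\delta$, and $D(t)\le\Delta_0\e^{\alpha(M-1)\bar\delta}$. \hfill$\square$

\end{document}
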